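# Beyond the Safe Threshold: Probability Floors Can Trap f-Regularized Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The f-regularized policy gradient method (f-PG) of Labbi et al. (2026a) lifts small action probabilities to a floor $\tau$ after each step. Its rate improves with $\tau$, but is proved only for a very low floor. We determine how far the floor can be raised, for a uniform reference policy and a class of generators containing the KL, Tsallis ($0<\alpha<1$) and Jensen–Shannon divergences. Let $\lambda$ be the temperature and $H=1/(1-\gamma)$. With exact gradients, and with $\lambda,\tau\to0$ on each fixed MDP, the worst long-run error over MDPs and initializations is exactly $(H-\lim\lambda|f'(\tau)|)_+$. This holds for entropy with the original operator, and for the whole class with plain clipping. For Tsallis generators with the original operator, we locate the critical floor within a factor of two.

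In particular, a floor polynomial in $\lambda$ can make softmax policy gradient lose almost all the available reward forever. When $H$ is large and there are enough actions, this happens from the uniform policy on a three-state MDP. With sampled gradients, leaving the trap takes time exponential in the ratio of batch size to step size. Clipping the softmax logits to a box instead gives polynomial sample complexity.

## 1 Introduction

Policy gradient methods slow down when a good action has small probability. A natural remedy is to forbid small probabilities. Labbi et al. (2026a) use this idea to obtain explicit last-iterate rates for f-PG: after each gradient step, an operator raises the smallest ratios $\pi(a|s)/\pi_{\rm ref}(a|s)$ to a level $\tau$. This keeps the Polyak–Łojasiewicz constant above a multiple of $f''(\tau)^{-2}$.

Their proof needs the operator never to lower the regularized value, so $\tau$ is very small. For entropy it is at most $\exp(-16H^2/(\lambda\rho_{\min}))$, which is why their bound for softmax is exponential. The requirement looks technical. A floor changes the value of a policy by only $O(\tau H^2)$, so a floor polynomial in the target accuracy appears to offer a polynomial rate at negligible cost. We therefore ask: *how high can the floor be raised before f-PG stops converging?*

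A three-armed bandit shows the danger. Take rewards $(0.9,1,0)$ and the softmax policy $(1-2t,t,t)$, where $t$ is a small floor on the probabilities. The gradient is $(0.8t,\,0.1t,\,-0.9t)+O(t^2)$. The logit of the best arm rises, but that of the first arm rises faster, so both small probabilities fall. The floor restores them, and nothing has changed. Without the floor, the worst arm would fade and the best arm would eventually recover.

We make three contributions.

- **Permanent traps.** We construct three-state MDPs on which every rule that lifts probabilities to too high a floor keeps exact-gradient f-PG at a bad policy forever. For large $H$, three actions suffice, and with more actions the trap is entered from the uniform policy. With sampled gradients it lasts exponentially long in the ratio of batch size to step size (Theorems 5.1–5.3).
- **The exact cost of a floor.** For exact gradients and $\lambda,\tau\to0$, we prove a matching upper bound on the long-run error in every finite MDP with $\rho_{\min}>0$. For entropy and $\tau=e^{-cH/\lambda}$, the worst-case error tends to $(1-c)_+H$ (Theorem 5.4). The exponent $16H^2/\rho_{\min}$ can thus be improved to $(1+o(1))H$, and no further.
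- **A safe alternative.** For softmax, keeping the logits in a box also enforces a polynomial floor, and gives $\tilde O(\epsilon^{-7})$ sample complexity (Proposition 5.7). The failure comes from the way the floor is enforced.

## 2 Related Work

**Slow convergence of softmax.** Without a floor, exact softmax policy gradient converges globally (Agarwal et al., 2021; Mei et al., 2020b). It can be drawn towards suboptimal corners for a long time (Mei et al., 2020a), even an exponentially long one (Li et al., 2023). Mei et al. (2020b) and Mei & Osband (2026) describe the region where poor actions reinforce the leading action, and our Lemma 4.2 adapts that computation. In those works the effect is transient. We show that a floor makes it permanent, and we compute the resulting error.

**Probability floors.** Zhang et al. (2021) post-process policies within a log-barrier method. Labbi et al. (2026a;b;c) use value-improving floors for f-PG, actor–critic and federated policy gradient. These works give sufficient conditions for convergence, and our results do not contradict them. We know of no earlier converse. The scale $e^{-H/\lambda}$, below which the entropy bonus outweighs any advantage, is also noted by Zabounidis et al. (2026).

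**Projections and perturbed dynamics.** It is classical that a gradient step in one metric, followed by a projection in another, need not make progress (Bertsekas, 1982; Gafni & Bertsekas, 1984). Our trap is an instance of this mismatch in which the loss stays large as the constraint vanishes. Our upper bound uses a standard argument for Lyapunov functions with finitely many critical values (see Benaïm, 1999). It also uses a cut argument in the spirit of consensus theory (Hendrickx & Tsitsiklis, 2013).

## 3 Background

**Markov decision process.** We consider finite discounted MDPs with $K\ge2$ actions, rewards in $[0,1]$, and $H=1/(1-\gamma)$. The initial distribution satisfies $\rho_{\min}=\min_s\rho(s)>0$. The reference policy is uniform throughout, and $p(a|s)=K\pi(a|s)$ is called the *ratio* of action $a$.

We write $v_\pi,q_\pi,v_\star$ for unregularized values. The regularized values $v^f_\pi$ and $q^f_\pi=\mathsf r+\gamma\mathsf Pv_\pi^f$ are obtained by subtracting $\lambda \mathrm D^f(s)$ from the reward, where $\lambda\ge0$ and $\mathrm D^f(s)=K^{-1}\sum_af(p(a|s))$.

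**Generators.** All our results use the following assumption.

**Assumption A.** *The function $f$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)=1$. Moreover, $pf''(p)$ is nonincreasing and $p^2f''(p)$ is nondecreasing.*

This covers KL ($f''=1/p$), Tsallis ($f''=p^{\alpha-2}$, $0<\alpha<1$) and Jensen–Shannon ($f''=2/(p+p^2)$). It implies the assumption on $f$ made by Labbi et al. (2026a). With $\varphi=1/f''$, the two monotonicity conditions read
$$p'/p\le\varphi(p')/\varphi(p)\le(p'/p)^2\qquad(0<p\le p').\tag{1}$$
We set $\omega=\varphi(K)/K\ge1$.

**Coupled parameterization.** The f-softargmax policy is defined by $f'(p(a|s))=\theta(s,a)-\mu_\theta(s)$, where $\mu_\theta(s)$ normalizes the probabilities. At a given state, put
$$u_a=\frac{\varphi(p_a)}K,\quad W=\sum_au_a\le\omega,\quad w_a=\frac{u_a}W,\quad \xi_a=q^f(s,a)-\lambda f'(p_a),\quad\bar\xi=\langle w,\xi\rangle .$$
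Then $\nabla_{\theta(s,\cdot)}\pi_a=u_a(\mathbf e_a-w)$. The gradient $g$ of $J(\theta)=v^f_\theta(\rho)$ is
$$g_a=m\,u_a(\xi_a-\bar\xi)=\frac mW\sum_cu_au_c(\xi_a-\xi_c),\tag{2}$$
where $m\in[\rho(s),H]$ is the expected discounted number of visits to $s$ (Labbi et al., 2026a, Corollary B.7 and Lemma C.2).

**Floors.** Let $0<\tau\le1/(2K)$ and $\tau/2\le\sigma\le\tau$. A *$(\sigma,\tau)$-floor* is any rule mapping a policy with ratios $p$ to a policy with ratios $p^+$ such that
$$\sigma\le p^+(a|s)\le\max\{p(a|s),\tau\}\qquad\text{for all }s,a.\tag{3}$$
A floor does nothing at a state whose ratios are all at least $\tau$.

The main example is $\mathcal U_{\sigma,\tau}$. It raises each ratio $p\le\sigma$ to $\tau$, and takes the added mass from a most probable action, the *donor*. The donor keeps a ratio of at least $1-K\tau\ge1/2$. The *original operator* of Labbi et al. (2026a) is $\mathcal U_{\tau/2,\tau}$. We call $\mathcal U_{\tau,\tau}$, used by Labbi et al. (2026b), *plain clipping*. Other floors include the Euclidean and KL projections of the policy onto $\{p\ge\tau\}$, and clipping followed by renormalization.

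**The algorithm.** An iteration of f-PG computes $\bar\theta_{t+1}=\theta_t+\eta_t\hat g_t$ and applies a floor to obtain $\theta_{t+1}$. *Exact* f-PG uses $\hat g_t=\nabla J(\theta_t)$. *Stochastic* f-PG averages, over $B$ independent trajectories of length $N$, the estimator
$$\hat G=\sum_{k<N}\gamma^k\Big[\big(\mathsf r(S_k,A_k)-\lambda \mathrm D^f(S_k)\big)\sum_{\ell\le k}\nabla\log\pi_\theta(A_\ell|S_\ell)-\lambda\nabla \mathrm D^f(S_k)\Big].\tag{4}$$
We use three results of Labbi et al. (2026a).

- **(F1)** $J$ is $L_\lambda$-smooth, for an explicit $L_\lambda\ge8\omega H^3$ that is affine in $\lambda$ (Theorem B.12). Their step sizes satisfy $\eta\le1/(2L_\lambda)$.
- **(F2)** $\|\nabla J(\theta)\|_2^2\ge c_{f,K}\,\lambda H^{-1}\rho_{\min}^2\min_{s,a}w(a|s)^2\,(v_\star^f(\rho)-J(\theta))$, where $c_{f,K}>0$ depends only on $f$ and $K$ (Theorem 4.3).
- **(F3)** The estimator (4) is unbiased for $N=\infty$. Its batch average has mean squared error at most $C(1/B+\gamma^{2N}(N+1)^2)$, uniformly in $\theta$ (Lemmas E.2 and 5.1).

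For KL and $\lambda\le1$, both $L_\lambda$ and $C$ are polynomial in $H$ and $\log K$.

## 4 Regularized Value Function Near the Floor

Our bounds involve three quantities:
$$h=\lambda|f'(\sigma)|,\qquad b=\lambda H\,(f(0)+3\log K),\qquad\delta=b+8\tau H .$$
The first is the bonus that the regularizer gives to an action at the floor. The other two vanish as $\lambda,\tau\to0$.

**Low floors.** Lifting an action is beneficial when its bonus exceeds every possible difference in value.

**Lemma 4.1.** *If $\lambda|f'(\tau)|\ge H+b$, then $v^f_{\mathcal U_{\sigma,\tau}(\pi)}(s)\ge v^f_\pi(s)$ for every policy $\pi$ and state $s$. Consequently, exact f-PG with this operator and a constant step $0<\eta\le1/L_\lambda$ converges linearly to the regularized optimal value.*

The proof is in Appendix A. Compared with Lemma 5.2 of Labbi et al. (2026a), it replaces $16H^2/\rho_{\min}$ by $H$ in the leading term.

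**High floors.** For $K\ge3$ and $D\in[0,H]$, let $\mathcal M(K,D)$ have three states. States $s_1$ and $s_2$ are absorbing, with rewards $D/H$ and $0$. At $s_0$:

| Action | Reward | Next state | Unregularized $q$-value |
|---|---|---|---|
| $1$ | $D/H$ | $s_1$ | $D$ |
| $2$ | $1$ | $s_0$ | $1+\gamma v_\pi(s_0)$ |
| $3,\dots,K$ | $0$ | $s_2$ | $0$ |

The initial distribution is arbitrary with full support. Action subscripts refer to $s_0$. Action 2 is optimal, and
$$v_\star(s_0)=H,\qquad v_\pi(s_0)\le\pi_1D+\pi_2H.\tag{5}$$
The error under $\rho$ equals $\rho(s_0)$ times the error at $s_0$. The trap is the set of policies
$$\mathcal B=\{\pi:\ \sigma\le p_a\le2\tau\text{ for all }a\ge2\}.$$

**Lemma 4.2.** *Assume that*
$$\delta\le1,\qquad h+\delta+\frac{128(h+2)}{K-2}\le D\le H.\tag{6}$$
*At every policy in $\mathcal B$, the quantity $S=-\sum_{c\ge3}g_c$ satisfies $S\ge m(D-h-\delta)\sum_{c\ge3}u_c>0$, and*
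$$g_a-\langle w,g\rangle\le-S/4\qquad\text{for all }a\ge2 .$$

The proof is in Appendix B. The lemma implies that a gradient step in $\mathcal B$ lowers the probability of the optimal action.

## 5 Convergence Analysis of f-PG with a Raised Floor

**Lower bounds.** The next three theorems hold for every $(\sigma,\tau)$-floor and allow $\lambda=0$.

**Theorem 5.1.** *Assume (6). Run exact f-PG on $\mathcal M(K,D)$ from a policy in $\mathcal B$, with arbitrary positive step sizes. Then every iterate lies in $\mathcal B$, and*
$$v_\star(s_0)-v_{\theta_t}(s_0)\ge H-D-\delta\qquad\text{for all }t .$$

With many actions, the loss can be made close to $H-h-2\delta$. With three actions, the choice $D=129h+257$, if at most $H$, gives a loss of at least $H-129h-258$. Line search and normalized gradients do not help, since the step sizes are arbitrary.

The trap can also be entered from the usual initialization. Under the uniform policy, action 2 looks poor because it is likely to be followed by a bad action.

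**Theorem 5.2.** *Assume $\delta\le1$, $h\le H-64$, and*
$$K-2\ge12H\,(|f'(\tau)|+\log K+1).\tag{7}$$
*Run exact f-PG on $\mathcal M(K,h+64)$ from $\theta_0=0$, with $0<\eta_t\le1/(3\omega H^2)$. Then*
$$v_\star(s_0)-v_{\theta_t}(s_0)\ge H-h-65\qquad\text{for all }t .$$

By (F1), this covers every step size allowed by Labbi et al. (2026a). For fixed $f$ and $\gamma$, the choice $K=\lceil13H|f'(\tau)|\rceil$ meets the hypotheses for all sufficiently small $\tau$ and every $\lambda$ with $h\le H-64$. For softmax this is $O(H\log(1/\tau))$ actions.

**Theorem 5.3.** *Assume (6), set $\kappa=\rho(s_0)(D-h-\delta)/136$, and let $4\gamma^NH(N+2H)\le\kappa$. Run stochastic f-PG on $\mathcal M(K,D)$ with any $B\ge1$ and constant step $\eta>0$. Start from a policy with $\sigma\le p_a\le7\tau/4$ for all $a\ge2$. Then*
$$\mathbb P\big(\pi_{\theta_t}\notin\mathcal B\text{ for some }t\le T\big)\le K(T+1)\exp\Big(-\frac{\kappa B}{192\,\eta H^4}\Big).$$
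*Under the hypotheses of Theorem 5.2 with a constant step, stochastic f-PG started at $\theta_0=0$ reaches such a policy with probability tending to one as $B,N\to\infty$.*

Reducing $\eta/B$ is how the noise term of f-PG is made small. Here it lengthens the guaranteed stay in the trap exponentially. Theorems 5.1 and 5.2 are proved in Appendix B, and Theorem 5.3 in Appendix C.

**The exact error.** Fix $f$ and $\gamma$. Consider parameters $(\lambda_j,\sigma_j,\tau_j)$ with $\lambda_j,\tau_j\to0$, for which the limits
$$h_-=\lim_j\lambda_j|f'(\tau_j)|,\qquad h_+=\lim_j\lambda_j|f'(\sigma_j)|$$
exist and are finite. For an MDP $\mathcal M$ and a constant step $0<\eta\le1/(2L_0)$, run exact f-PG with temperature $\lambda_j$ and operator $\mathcal U_{\sigma_j,\tau_j}$. Define
$$\mathcal E=\sup_{\mathcal M,\eta}\ \limsup_{j\to\infty}\ \sup_{\theta_0}\ \limsup_{t\to\infty}\ \big(v_\star(\rho)-v_{\theta_t}(\rho)\big).$$

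**Theorem 5.4.** *We have $(H-h_+)_+\le\mathcal E\le(H-h_-)_+$. In particular, $\mathcal E=(H-h_-)_+$ for plain clipping.*

The proof is in Appendix D. The difficulty in the upper bound is that the operator may lower the value infinitely often. We show that each state eventually either acts almost greedily or has value almost $h_-$ or more.

**Specific choices of divergence.** Substituting $f'(p)=\log p$ and $f'(p)=(p^{\alpha-1}-1)/(\alpha-1)$ gives two corollaries.

**Corollary 5.5** (Entropy)**.** *Let $\tau=e^{-cH/\lambda}$ with $c>0$ and $\lambda\to0$. For both the original operator and plain clipping, $\mathcal E=(1-c)_+H$. If instead $\tau\to0$ and $\lambda\log(1/\tau)\to0$, then $\mathcal E=H$.*

**Corollary 5.6** (Tsallis)**.** *Let $\tau=\big(\lambda/((1-\alpha)cH)\big)^{1/(1-\alpha)}$ with $c>0$ and $\lambda\to0$. For plain clipping, $\mathcal E=(1-c)_+H$. For the original operator,*
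$$(1-2^{1-\alpha}c)_+H\le\mathcal E\le(1-c)_+H .$$

For entropy, and for plain clipping with any generator, Lemma 4.1 is therefore asymptotically sharp even as a condition for convergence. Once $\lambda|f'(\tau)|$ falls a fixed fraction below $H$, the algorithm can fail altogether.

**Clipping the logits.** For softmax, replace the floor by coordinatewise clipping of $\bar\theta_{t+1}$ to $[0,R]$. All ratios then stay above $e^{-R}$. This rule violates (3), because lowering the leading logit raises every other probability.

**Proposition 5.7.** *Let $f$ be the KL generator and $\epsilon\in(0,1)$. Set $R=\log(92H^2K/\epsilon)$ and $\eta=1/(2L_\lambda)$, with any $\lambda\ge0$ such that $b\le\epsilon/4$ and $\lambda R\le1$. From any point of the box, the stochastic method with logit clipping achieves $v_\star(\rho)-\mathbb Ev_{\theta_T}(\rho)\le\epsilon$ with*
$$T=\tilde O(\epsilon^{-3}),\qquad B=O(\epsilon^{-4}),\qquad N=O(\log(2/\epsilon)).$$
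*The hidden factors are polynomial in $K$, $H$ and $1/\rho_{\min}$.*

The proof, in Appendix E, follows standard lines for projected stochastic gradient methods (Ghadimi et al., 2016) under gradient domination (cf. Zhang et al., 2020; Fatkhullin et al., 2024). We do not claim that the exponent is optimal. For comparison, the bounds of Labbi et al. (2026a) are exponential in $1/\epsilon$ for softmax, and have exponent above 12 for every fixed Tsallis generator.

## 6 Conclusion

The floor of f-PG can be raised until the regularization bonus $\lambda|f'(\tau)|$ falls to about $H$. Beyond that point, for entropy or plain clipping, the worst-case limiting error equals the shortfall. The exponential bound for softmax therefore cannot be made polynomial by raising the threshold.

Two questions remain open. One is the factor of two in the critical floor for Tsallis generators under the original operator. The other is a quantitative bound on entering the trap from the uniform policy with small batches.

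## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- D. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.*, 1982.
- I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- E. Gafni, D. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim.*, 1984.
- S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.
- J. Hendrickx, J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 2013.
- S. Labbi, D. Tiapkin, P. Mangold, E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization & coupled regularization. *ICLR*, 2026a. arXiv:2601.12604. Statement numbers refer to the submitted version, subtitled *f-regularized policy gradients with coupled parametrizations*.
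- S. Labbi, P. Mangold, D. Tiapkin, E. Moulines. Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357, 2026b.
- S. Labbi, P. Mangold, D. Tiapkin, E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. *AISTATS*, 2026c.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Math. Program.*, 2023.
- J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.
- J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020a.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020b.
- R. Zabounidis, R. Siegelmann, M. Qadri, W. Kim, S. Stepputtis, K. Sycara. Overcoming valid action suppression in unmasked policy gradient algorithms. arXiv:2603.09090, 2026.
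- Junyu Zhang, A. Koppel, A. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.
- Junzi Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

# Appendix

## A Elementary Bounds and Low Floors

**The generator.** By (1), $f''(p)$ lies between $1/p$ and $1/p^2$. Hence $f'(K)\le\log K$, $f'(1/2)\ge-1$ and $f'(2)\ge1/2$. Moreover,
$$f'(p')-f'(p)\ge\log(p'/p)\quad(p\le p'\le1),\qquad f'(2p)-f'(p)\ge\tfrac12\quad(p\le1).\tag{8}$$
The second inequality holds because $f'(2p)-f'(p)=\int_1^2(py)f''(py)\,dy/y$ is nonincreasing in $p$. Convexity gives $p|f'(p)|\le f(0)-f(p)$ on $(0,1]$, so $p|f'(p)|\to0$ as $p\to0$.

**The values.** The divergence is maximal at a vertex of the simplex, so $0\le \mathrm D^f\le f(0)+f(K)/K\le f(0)+\log K$. With $b_0=\lambda H(f(0)+\log K)$, it follows that
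$$v-b_0\le v^f\le v,\qquad q-b_0\le q^f\le q,\qquad b\ge b_0+\lambda\max\{1,\log K\}.\tag{9}$$
If all ratios at $s$ are at least $\sigma$, then
$$q(s,a)-b\le\xi_a\le q(s,a)+h.\tag{10}$$
If also $b\le1$ and $h\le H$, any two of the $\xi_a$ differ by at most $3H$.

**Lemma A.1.** *If the logits at a state change by a vector $d$, the new ratios $p'$ satisfy $f'(p'_a)\le f'(p_a)+d_a-\langle w,d\rangle$.*

*Proof.* We have $f'(p'_a)-f'(p_a)=d_a-\Delta\mu$, where $\Delta\mu$ is the change in the normalizer. Since $f'$ is concave, $\varphi(p_a)(d_a-\Delta\mu)\le p_a'-p_a$. Summing over $a$ gives $\Delta\mu\ge\langle w,d\rangle$. ∎

*Proof of Lemma 4.1.* Fix $s$ and let $\pi^+=\mathcal U_{\sigma,\tau}(\pi)$. The function
$$\Psi(\nu)=\langle\nu,q_\pi^f(s,\cdot)\rangle-\frac\lambda K\sum_af(K\nu_a)$$
is concave, so $\Psi(\pi^+)-\Psi(\pi)\ge\langle\nabla\Psi(\pi^+),\pi^+-\pi\rangle$. The operator moves mass from the donor $a_0$ to lifted actions $a$. For each such $a$, (9) gives
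$$\partial_a\Psi(\pi^+)-\partial_{a_0}\Psi(\pi^+)\ge-H-b_0+\lambda|f'(\tau)|+\lambda f'(1/2)\ge\lambda|f'(\tau)|-H-b\ge0 .$$
Thus $\Psi(\pi^+)\ge\Psi(\pi)=v_\pi^f(s)$ at every state. Iterating the monotone regularized Bellman operator of $\pi^+$ gives $v^f_{\pi^+}\ge v^f_\pi$.

By (F1), $J(\theta_{t+1})\ge J(\theta_t)+\frac\eta2\|\nabla J(\theta_t)\|_2^2$. For $t\ge1$, all weights are at least $\varphi(\sigma)/(K\omega)$. Linear convergence follows from (F2). ∎

## B The Trap with Exact Gradients

Write $n=K-2$.

### B.1 Invariance

*Proof of Lemma 4.2.* Condition (6) implies $b\le1$, $h\le H$ and $\tau\le1/8$. In $\mathcal B$, action 1 has the largest ratio. Since $\varphi(p)/p$ is nondecreasing, $w_1\ge\pi_1\ge1-2\tau\ge3/4$. By (10) and (5),
$$\bar\xi\ge\xi_1-6\tau H\ge D-b-6\tau H,\qquad\xi_2\le1+D+\tau H+h,\qquad\xi_c\le h\quad(c\ge3).$$
Hence $\bar\xi-\xi_c\ge D-h-\delta$, which gives the bound on $S$. Also $\xi_2-\bar\xi\le h+2$.

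For $c\ge3$ we have $p_2\le4p_c$, so $u_2\le16u_c$ by (1). Using (6),
$$g_2\le m(h+2)\frac{16}n\sum_{c\ge3}u_c\le S/8 .$$
The coordinates of $g$ sum to zero, so $g_1=S-g_2$. Since $0\le w_1-w_2\le1$ and $g_c\ge-S$ for $c\ge3$,
$$\langle w,g\rangle\ge w_1S-(w_1-w_2)g_2-(1-w_1)S\ge S/2-S/8 .$$
Every $a\ge2$ has $g_a\le S/8$, and the claim follows. ∎

*Proof of Theorem 5.1.* By Lemmas 4.2 and A.1, a gradient step of any positive size from $\mathcal B$ lowers $p_a$ for all $a\ge2$. By (3), the floor then returns a policy in $\mathcal B$. Finally, (5) gives $v_{\theta_t}(s_0)\le D+\tau H\le D+\delta$. ∎

### B.2 Entry from the uniform policy

*Proof of Theorem 5.2.* Here $D=h+64\le H$ and $n\ge12H$. Condition (6) holds because $n(D-h-\delta)\ge63\cdot12H\ge128(h+2)$.

Consider the iterates before the floor is applied. Let $t_1\le\infty$ be the first time that $p_3\le\tau$. Put
$$x=\theta(s_0,1)-\theta(s_0,3),\qquad z=\theta(s_0,2)-\theta(s_0,3).$$
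We prove by induction that, up to and including time $t_1$,
$$p_3=\dots=p_K,\qquad x\ge0,\qquad0\le z\le1/2.\tag{11}$$
Suppose (11) holds up to some $t<t_1$. All ratios at $s_0$ then exceed $\tau$, so the floor has not acted there. The next step preserves the symmetry of actions $3,\dots,K$.

**Ratios.** We have $p_3\le1$ and $p_3\le p_1$. By (8), $p_2\le2p_3$. Hence (1) gives $u_2\le4u_3$ and $u_3/u_1\le p_3/p_1$. We claim that
$$p_3/p_1\le e^{-x/2}+2/K.\tag{12}$$
This is clear if $p_1\ge K/2$. Otherwise $K/2<p_2+np_3\le Kp_3$, so $p_3>1/2$. Then $pf''(p)\le2$ on $[p_3,p_1]$, which gives $x\le2\log(p_1/p_3)$.

**Advantages.** By (10), $\xi_1-\xi_3\ge D-b-h\ge63$. Next, $\xi_2-\xi_3=q^f(s_0,2)-q^f(s_0,3)-\lambda z$. By (9), (5) and $\pi_2\le2\pi_1$,
$$0\le1-b\le\xi_2-\xi_3\le2+3H\pi_1 .$$
Together with (12), this gives
$$0\le\frac{u_2}{u_1}(\xi_2-\xi_3)\le\frac{8p_3}{p_1}+\frac{12H}K\le8e^{-x/2}+\frac{28H}n .$$

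**Gradients.** Let $\Gamma=mnu_1u_3/W$. Formula (2) yields
$$\begin{aligned}
g_1&=\Gamma\Big[(\xi_1-\xi_3)+\frac{u_2}{nu_3}(\xi_1-\xi_2)\Big]\ge\Gamma\Big(63-\frac{12H}n\Big)\ge62\,\Gamma,\\
g_2&=\Gamma\Big[\frac{u_2}{nu_3}(\xi_2-\xi_1)+\frac{u_2}{u_1}(\xi_2-\xi_3)\Big]\le\Gamma\Big(8e^{-x/2}+\frac{40H}n\Big),\\
-g_3&=\frac\Gamma n\Big[(\xi_1-\xi_3)+\frac{u_2}{u_1}(\xi_2-\xi_3)\Big]\in\Big[0,\frac{15H\Gamma}n\Big].
\end{aligned}$$
Also $|g_1|+|g_3|\le3H^2\omega$. The increments of $x$ and $z$ therefore satisfy
$$62\eta_t\Gamma\le\Delta x\le1,\qquad\Delta z\le\frac1{62}\Big(8e^{-x/2}+\frac{55H}n\Big)\Delta x.\tag{13}$$

**Upper bound on $z$.** We have $x_{t+1}\le x_t+1\le\log K+|f'(\tau)|+1$. Since each increment is at most one, $\sum_ke^{-x_k/2}\Delta x_k\le\sqrt e\int_0^\infty e^{-y/2}dy=2\sqrt e$. Summing (13) and using (7),
$$z_{t+1}\le\frac{16\sqrt e+55/12}{62}<\frac12 .$$

**Lower bound on $z$.** By (1), $\varphi'\le2\varphi/p=(2\varphi^2/p)f''\le16f''$ on $(0,2]$. So $0\le u_2-u_3\le16z/K\le z$, and
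$$\Delta z=\eta_tm\big[u_3(\xi_2-\xi_3)+(u_2-u_3)(\xi_2-\bar\xi)\big]\ge-3\eta_tH^2z\ge-z .$$
This completes the induction.

**Conclusion.** If $t_1<\infty$, then at time $t_1$ we have $p_3\le\tau$ and, by (8), $p_2\le\sqrt e\,\tau<7\tau/4$. The floor maps this policy into $\mathcal B$, where it stays by Theorem 5.1. In all cases $p_2\le2$ at all times, so (5) gives $v_{\theta_t}(s_0)\le D+2H/K\le h+65$. ∎

To justify the choice of $K$ given after the theorem, put $X=|f'(\tau)|$ and $K=\lceil13HX\rceil$. As $\tau\to0$, we have $X\to\infty$ and $\tau X\to0$, so (7) and $\tau\le1/(2K)$ eventually hold. Moreover $\lambda\le H/X$, so $\delta\to0$.

## C The Trap with Stochastic Gradients

*Proof of Theorem 5.3.* Fix a policy in $\mathcal B$, restrict all gradients to the coordinates $\theta(s_0,\cdot)$, and let $U=\sum_{a\ge2}u_a$.

**Moments of the estimator.** For $a\ge2$ we have $u_a\le\pi_a$, so $U\le1/4\le\pi_1$. Since $\|\nabla\pi_a\|_1=2u_a(1-w_a)$, we get $\|\nabla\pi_1\|_1\le2U$ and $\sum_a\|\nabla\pi_a\|_1\le4U$. Each score $\nabla\log\pi_\theta(A_\ell|S_\ell)$ thus has $\ell_1$-norm at most $2$, and expected $\ell_1$-norm at most $4U$.

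Moreover, $|\mathsf r-\lambda \mathrm D^f|\le1$. Since $\lambda|f'(p_a)|\le H$, we also have $\|\lambda\nabla \mathrm D^f\|_1\le4HU\le H$. Substituting in (4) and using (F3),
$$\|\hat G\|_1\le3H^2,\qquad\mathbb E\|\hat G\|_1\le8H^2U,$$
$$\|\mathbb E\hat G-g\|_1\le4U\sum_{k\ge N}\gamma^k(k+1+H)=4U\gamma^NH(N+2H)\le\kappa U .$$

**An exponential moment.** Since $U\le17\sum_{c\ge3}u_c$, Lemma 4.2 gives $S/4\ge2\kappa U$. For $a\ge2$, the variable $\zeta=\langle\mathbf e_a-w,\hat G\rangle$ has $|\zeta|\le\|\hat G\|_1$. Therefore
$$\mathbb E\zeta\le-\kappa U,\qquad|\zeta|\le3H^2,\qquad\mathbb E\zeta^2\le24H^4U .$$
Set $\beta=\kappa/(24H^4)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbb Ee^{\beta\zeta}\le1$.

**The exit time.** Let $t_*$ be the first exit time from $\mathcal B$, and define
$$Y_t(a)=\exp\Big(\frac{\beta B}\eta\big[f'(p_{t,a})-f'(7\tau/4)\big]\Big).$$
Then $Y_0(a)\le1$. For $t<t_*$, Lemma A.1 and (3) give $Y_{t+1}(a)\le Y_t(a)\prod_{i=1}^Be^{\beta\zeta_i}+1$, with conditionally independent copies $\zeta_i$ of $\zeta$. Hence $\mathbb EY_{T\wedge t_*}(a)\le T+1$.

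At time $t_*$, some $a\ge2$ has $p_a>2\tau$. By (8) and $\log(8/7)>1/8$, this action has $Y_{t_*}(a)\ge e^{\beta B/(8\eta)}$. Markov's inequality and a union bound prove the first claim.

**Uniform initialization.** In Appendix B.2, $\Gamma$ is bounded away from zero and $x$ is bounded above before time $t_1$. For a constant step, (13) therefore forces $t_1<\infty$. The exact policies at $s_1$ and $s_2$ remain uniform, so the floor is inactive in a neighborhood of each exact iterate before $t_1$.

By (F3) and continuity of $\nabla J$, the stochastic policy at time $t_1$, before the floor, converges in probability to the exact one as $B,N\to\infty$. The latter has $p_a<7\tau/4$ for all $a\ge2$, and (3) gives the second claim. ∎

## D The Exact Limiting Error

### D.1 Lower bound

Suppose $h_+<H$. Choose $K$ and $D$ with $h_++128(h_++2)/(K-2)<D\le H$. For large $j$, condition (6) holds, so Theorem 5.1 gives $\mathcal E\ge\rho(s_0)(H-D)$. Let $K\to\infty$, $D\downarrow h_+$ and $\rho(s_0)\uparrow1$.

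### D.2 Upper bound

Fix $\mathcal M$ and $\eta$. Constants $C$, and terms that vanish as $j\to\infty$, are uniform in $t$ and $\theta_0$. We take $j$ large and $t\ge1$, so that all ratios are at least $\sigma$ and $\xi$ is bounded by (10). Let $\mathcal V$ be the finite set of value functions of deterministic policies.

**Step 1: points with small gradient.** By (1), $u_a\ge\pi_a^2$, so (2) gives $\pi_a^2|\xi_a-\bar\xi|\le\|g\|_2/\rho_{\min}$. As $\xi$ is bounded, $\pi_a|\xi_a-\bar\xi|\le C\|g\|_2^{1/2}$. Since $p|f'(p)|$ is bounded on $(0,K]$, (9) gives $\pi_a|q(s,a)-\bar\xi|\le C(\|g\|_2^{1/2}+\lambda)$. Summing over $a$ bounds $|v(s)-\bar\xi(s)|$, and hence
$$|\bar\xi(s)-v(s)|+\pi(a|s)\,|q(s,a)-v(s)|\le C(\|g\|_2^{1/2}+\lambda).\tag{14}$$
Apply (14) to a most probable action at each state. Then $v$ is an approximate fixed point of the Bellman operator of a deterministic policy, so
$$\operatorname{dist}_\infty(v,\mathcal V)\le C(\|g\|_2^{1/2}+\lambda).\tag{15}$$

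**Step 2: the values settle.** The floor moves each $\pi(\cdot|s)$ by at most $2\tau$ in $\ell_1$. By (F1) and (9), there is a positive $e_1=o(1)$ such that
$$J_{t+1}\ge J_t+\tfrac\eta2\|g_t\|_2^2-e_1.\tag{16}$$
Call $t$ *slow* if $\frac\eta2\|g_t\|_2^2\le2e_1$. At all other times $J$ increases by at least $e_1$, so there are infinitely many slow times. By (15), at a slow time $J_t$ is within some $e_2=o(1)$ of the finite set $\mathcal C=\{v(\rho):v\in\mathcal V\}$. For large $j$, distinct points of $\mathcal C$ are more than $e_1+2e_2$ apart.

Let $J_\infty$ be the largest point of $\mathcal C$ approached in this way at infinitely many slow times. Let $t_0$ be one such time, after which no larger point is approached at a slow time.

By induction, $J_t\ge J_\infty-e_1-e_2$ for $t\ge t_0$. Indeed, $J$ can decrease only at a slow time. At such a time, the separation of $\mathcal C$ forces $J_t\ge J_\infty-e_2$, and (16) applies. Also $J_t\le J_\infty+e_2$, because $J$ increases until the next slow time.

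Now (16) gives $\|g_t\|_2=o(1)$ for all $t\ge t_0$. By (15), $v_{\theta_t}$ stays within $o(1)$ of $\mathcal V$. Its increments are $o(1)$, so it stays near a single $v_\infty\in\mathcal V$. Put $q_\infty=\mathsf r+\gamma\mathsf Pv_\infty$. By (14), there is a positive $\nu=o(1)$ that bounds each of
$$\|v_{\theta_t}-v_\infty\|_\infty,\quad\|q^f_{\theta_t}-q_\infty\|_\infty,\quad|\bar\xi_t(s)-v_\infty(s)|,\quad\pi_t(a|s)|q_\infty(s,a)-v_\infty(s)|,\quad\lambda\eta\|g_t\|_\infty\tag{17}$$
for all $s$, $a$ and $t\ge t_0$.

**Step 3: a dichotomy at each state.** We claim that, for large $j$, every state satisfies
$$v_\infty(s)\ge h_-\qquad\text{or}\qquad v_\infty(s)=\max_aq_\infty(s,a).\tag{18}$$
Suppose this fails at $s$, and drop $s$ from the notation. Since $\mathcal V$ is finite, there is a constant $c_0>0$, depending only on $\mathcal M$ and $h_-$, such that
$$v_\infty\le h_--c_0,\qquad q_\infty(a_\star)\ge v_\infty+c_0\quad\text{for some action }a_\star .$$
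In particular $h_->0$, so $\lambda>0$ for large $j$.

Adding a constant to the logits at a state does not affect the algorithm. We may therefore represent the floor so that it preserves the normalizer $\mu$. It then raises the lifted logits, lowers the donor's logit, and fixes all others.

*The logit of $a_\star$ diverges.* By (17), $\xi_{a_\star}-\bar\xi\ge c_0-2\nu-\lambda\log K\ge c_0/2$. Each gradient step after $t_0$ thus raises $\theta(a_\star)$ by at least $\eta\rho_{\min}\varphi(\sigma)c_0/(2K)$. Also $\pi_{t+1}(a_\star)\le\nu/c_0<1/(2K)$, so $a_\star$ is never the donor. Hence $\theta_t(a_\star)\to\infty$.

*All logits are bounded above.* Set $y_t=\lambda\theta_t-q_\infty$ and $\bar y_t=\lambda\bar\theta_t-q_\infty$. Consider the potential
$$\Phi(y)=\max_{\emptyset\ne I\subseteq\{1,\dots,K\}}\Big\{\frac1{|I|}\sum_{a\in I}y(a)+2\nu|I|\Big\}\ \ge\ \max_ay(a).$$
Let $I$ be a maximizer, of size $k$ and mean $M$. Comparing with the sets obtained by adding or removing one element gives
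$$y(c)\le M-2\nu(k+1)\quad(c\notin I),\qquad y(a)\ge M-2\nu(k-1)\quad(a\in I).$$
The second bound is trivial for $k=1$. Comparing with singletons gives $M\ge\max y-2\nu(k-1)$. Thus
$$y(a)-y(c)\ge4\nu,\qquad y(a)\ge\max y-4\nu K\qquad(a\in I,\ c\notin I).\tag{19}$$

First let $I$ be a maximizer for $\bar y_{t+1}=y_t+\lambda\eta g_t$. By (17) and (19), $y_t(a)-y_t(c)\ge2\nu$ for $a\in I$ and $c\notin I$. It follows that $\xi_a-\xi_c\le y_t(c)-y_t(a)+2\nu\le0$. In (2), the terms with both actions in $I$ cancel, so
$$\sum_{a\in I}g_a=\frac mW\sum_{a\in I,\,c\notin I}u_au_c(\xi_a-\xi_c)\le0 .$$
Therefore $\Phi(\bar y_{t+1})\le\Phi(y_t)$.

Next let $I$ be a maximizer for $y_{t+1}$. A lifted action $a$ has $y_{t+1}(a)\le\lambda\mu-\lambda|f'(\tau)|$, since $q_\infty\ge0$. A most probable action $a_0$ of $\pi_{t+1}$ has $f'(p_{a_0})\ge0$ and, by (17), $q_\infty(a_0)\le v_\infty+K\nu$. Hence
$$y_{t+1}(a_0)-y_{t+1}(a)\ge\lambda|f'(\tau)|-v_\infty-K\nu\ge c_0/2>4\nu K .$$
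By (19), no lifted action belongs to $I$. The floor raises no other logit, so $\Phi(y_{t+1})\le\Phi(\bar y_{t+1})$.

Thus $\Phi(y_t)$ is nonincreasing after $t_0$. Since $\lambda>0$, this contradicts $\theta_t(a_\star)\to\infty$ and proves (18).

**Step 4: conclusion.** Let $s$ maximize $v_\star(s)-v_\infty(s)$, and call the maximum $\Delta\ge0$. In the first case of (18), $\Delta\le H-h_-$. In the second,
$$\Delta=\max_aq_\star(s,a)-\max_aq_\infty(s,a)\le\gamma\Delta,$$
so $\Delta=0$. By (17), the error for $t\ge t_0$ is at most $(H-h_-)_++\nu$. This proves Theorem 5.4. ∎

## E Clipping the Logits

*Proof of Proposition 5.7.* For KL, $g_a=m\pi_aA_a$, where $A_a=\xi_a-\bar\xi$ and $\sum_a\pi_aA_a=0$. In the box, $\pi_a\ge e^{-R}/K$ and $|A_a|\le3H$, so $\eta|g_a|\le1$.

Let $\mathcal G=(\operatorname{clip}(\theta+\eta g)-\theta)/\eta$. Then $\mathcal G_a=g_a$, except possibly when $g_a>0$ and $\theta_a>R-1$, or when $g_a<0$ and $\theta_a<1$.

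**Gradient domination.** Fix a state and an action with $A_a>0$. If $\theta_a\le R-1$, then $A_a\le Ke^R\|\mathcal G\|_2/\rho_{\min}$. Otherwise $\pi_a\ge1/(eK)$, and every $c$ with $\theta_c<1$ has $\pi_c\le e^{2-R}\pi_a$. Hence
$$\pi_aA_a\le\sum_{c:A_c<0}\pi_c|A_c|\le K\|\mathcal G\|_2/\rho_{\min}+3HKe^{2-R}\pi_a .$$
As $e^R\ge eK$, both cases give $A_a\le Ke^R\|\mathcal G\|_2/\rho_{\min}+23HKe^{-R}$.

By concavity of the function $\Psi$ of Appendix A, the regularized Bellman residual is at most $\max_{s,a}A(s,a)$. The gap $\Delta=v_\star^f(\rho)-J(\theta)$ is at most $H$ times this residual, so
$$\Delta\le\Lambda\|\mathcal G\|_2+\epsilon/4,\qquad\Lambda=HKe^R/\rho_{\min}.$$
Since $(y_+)^2\ge\epsilon y-\epsilon^2/4$ for all real $y$, we obtain $\Lambda^2\|\mathcal G\|_2^2\ge\epsilon(\Delta-\epsilon/2)$.

**Ascent.** Let $\hat{\mathcal G}=(\theta_{t+1}-\theta_t)/\eta$. Clipping is a Euclidean projection, so $\langle\hat g,\hat{\mathcal G}\rangle\ge\|\hat{\mathcal G}\|_2^2$ and $\|\hat{\mathcal G}-\mathcal G\|_2\le\|\hat g-g\|_2$. By (F1) and Young's inequality,
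$$J_{t+1}-J_t\ge\tfrac\eta2\|\hat{\mathcal G}\|_2^2-\eta\|\hat g-g\|_2^2\ge\tfrac\eta4\|\mathcal G\|_2^2-\tfrac{3\eta}2\|\hat g-g\|_2^2 .$$
By (F3), values of $B$ and $N$ of the stated orders ensure $\mathbb E\|\hat g-g\|_2^2\le\epsilon^2/(48\Lambda^2)$. Unrolling the recursion for $\mathbb E\Delta_t-\epsilon/2$, and using $\Delta_0\le2H$,
$$\mathbb E\Delta_T\le\frac\epsilon2+2H\exp\Big(-\frac{\eta\epsilon T}{4\Lambda^2}\Big)+\frac\epsilon8 .$$
Take $T\ge4\Lambda^2(\eta\epsilon)^{-1}\log(16H/\epsilon)$. Then $\mathbb E\Delta_T\le3\epsilon/4$. By (9), the unregularized error exceeds $\Delta_T$ by at most $b\le\epsilon/4$. ∎
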